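\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Ninf}{\mathbb{N}_\infty}
\newcommand{\R}{\mathbb{R}_{\geq 0}}
\newcommand{\goes}[1]{\xrightarrow{#1}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\fr}{\mathit{fr}}

\title{Bisimilarity of Continuous-Time Parametric\\ Timed Automata with Integer Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Whether two parametric timed automata behave alike depends on the values of
their parameters. We study the set of valuations under which they are strongly
timed bisimilar, for continuous time and unbounded integer parameters. Our main
result concerns automata with one parametric clock each, any number of
parameters and any number of further clocks. We prove that the set is
effectively semilinear, and that deciding whether it contains some valuation,
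or all valuations, is EXPSPACE-complete. This holds although reachability is
undecidable for products of two such automata. For deterministic automata of
this kind, language equivalence under all valuations is decidable while
language inclusion is not. We also determine the numbers of parametric clocks
and parameters for which bisimilarity under all valuations is decidable, when
nonparametric clocks are unrestricted. There is exactly one further decidable
case: a single parameter, two parametric clocks in one automaton and at most
one in the other.
\end{abstract}

\section{Introduction}\label{sec:intro}

Timed automata~\cite{AD94} support two basic kinds of verification. One can ask
whether a location is reachable, and one can ask whether an implementation is
equivalent to its specification. The standard equivalence for the second purpose
is timed bisimilarity. It is decidable~\cite{Cerans92}, in fact
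EXPTIME-complete~\cite{LS00}, whereas language equivalence is
undecidable~\cite{AD94}.

In the parametric timed automata of Alur, Henzinger and Vardi~\cite{AHV93},
clocks may be compared with unknown constants. A clock that is compared with
such a parameter is called \emph{parametric}. For integer parameters,
reachability is now well understood. Bene\v{s}, Bezd\v{e}k, Larsen and
Srba~\cite{BBLS15} proved it decidable in continuous time for one parametric
clock, with any number of parameters and other clocks, and undecidable for
three clocks and one parameter. For two parametric clocks and one parameter it
is decidable in discrete time~\cite{BO17,GH21}. Tan and Wang~\cite{TW26}
recently proved it undecidable for two clocks and two parameters.

These results do not provide a way to compare two designs from the decidable
class of~\cite{BBLS15}. Bisimilarity is normally decided on the product of the
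two automata. Here the product has two parametric clocks that are reset
independently, and by~\cite{TW26} even reachability is undecidable for such
products.

We show that the comparison is nevertheless possible. All results are for
continuous time and integer parameters, with no bound on the number of
nonparametric clocks.
\begin{enumerate}
\item[(i)] If each automaton has at most one parametric clock, the set of
valuations under which they are bisimilar is effectively semilinear.
Bisimilarity under some valuation and bisimilarity under all valuations are both
EXPSPACE-complete (Theorem~\ref{thm:main}).
\item[(ii)] With one parameter, bisimilarity under all valuations remains
decidable for two parametric clocks against one (Theorem~\ref{thm:mixed}), and is
undecidable for two against two (Theorem~\ref{thm:undec}).
\end{enumerate}
Together with the known undecidability results for reachability, this gives the
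complete classification in Table~\ref{tbl:results}. Emptiness amounts to
bisimilarity with a one-location automaton, so the decidability of reachability
and safety in~\cite{BBLS15} is a special case of~(i).

\begin{table}[t]
\caption{Bisimilarity under all integer valuations in continuous time. Bold
entries are proved here. The others follow directly from the cited results on
reachability.}\label{tbl:results}
\centering
\setlength{\tabcolsep}{5pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|c|c}
parametric clocks & one parameter & two or more parameters\\\hline
$\le 1$ against $\le 1$ & \textbf{EXPSPACE-complete} & \textbf{EXPSPACE-complete}\\\hline
$2$ against $\le 1$ & \textbf{decidable} & undecidable~\cite{TW26}\\\hline
$2$ against $2$ & \textbf{undecidable} & undecidable~\cite{TW26}\\\hline
$\ge 3$ against any & undecidable~\cite{BBLS15} & undecidable~\cite{BBLS15}
\end{tabular}
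\end{table}

The proof of (i) measures for how long two configurations are
indistinguishable. The difficult situation arises when one automaton resets its
parametric clock and the other does not. We compare the second configuration
with a copy of itself in which the parametric clock is frozen. It turns out that
a freshly reset configuration can imitate it for longer than the frozen copy
does only at a few integer parts of the clock value. Their positions depend on
the parameters, but their number is bounded independently of them. Everywhere
else the two-dimensional bisimulation game reduces to one-dimensional
recurrences, which can be expressed in linear arithmetic.

\paragraph{Related work.}
Lochau et al.~\cite{LLGB20} extend timed bisimulation to parametric timed
automata, observe that it is undecidable in general, and study approximations
and L/U automata. Andr\'e, Lime and Markey~\cite{ALM20} study the preservation of
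untimed languages and traces under a change of valuation. We know of no earlier
decision procedure for timed bisimilarity on the class of~\cite{BBLS15}.

Several tools are borrowed. Keeping the fractional part of the parametric clock
inside the region comes from~\cite{BBLS15}, and regions of pairs of
configurations come from \v{C}er\=ans~\cite{Cerans92}. Equivalence levels, and the
comparison with a system that ignores its counter, are central to the work of
Jan\v{c}ar~\cite{Jancar00} and of B\"ohm, G\"oller and Jan\v{c}ar~\cite{BGJ14} on
one-counter processes. Their comparison system is finite. Ours returns to the
full parametric system at every reset, and Lemma~\ref{lem:key} is what replaces
finiteness. Section~\ref{sec:mixed} adapts the criterion of Jan\v{c}ar, Ku\v{c}era
and Mayr~\cite{JKM01} for bisimilarity with a finite system. The lower bounds use
Defender's forcing~\cite{JS08}, together with results of Je\.z and
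Okhotin~\cite{JO10} and of Jan\v{c}ar, Osi\v{c}ka and Sawa~\cite{JOS23}.

\section{Definitions}\label{sec:def}

We use the model of~\cite{BBLS15}. Let $\N$ be the set of nonnegative integers
and $\Ninf=\N\cup\{\infty\}$. Fix finite sets of \emph{clocks} and
\emph{parameters}. A \emph{guard} is a conjunction of constraints $x\bowtie c$,
where $x$ is a clock, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $c$ is a parameter or
an element of $\N$ written in binary. An \emph{invariant} is a guard that uses
only $<$ and $\le$.

\begin{definition}[Parametric Timed Automaton]
A \emph{parametric timed automaton (PTA)} consists of finitely many locations,
each with an invariant, an initial location, a set of final locations, and
finitely many transitions $\ell\goes{g,a,R}\ell'$, where $g$ is a guard, $a$ is an
action and $R$ is a set of clocks. A clock is \emph{parametric} if some guard or
invariant compares it with a parameter.
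\end{definition}

A \emph{valuation} $\gamma$ maps parameters to $\N$. A \emph{configuration}
$u=(\ell,\nu)$ consists of a location and a map $\nu$ from clocks to $\R$. Under
$\gamma$, a \emph{delay} $d\in\R$ leads from $u$ to $u+d=(\ell,\nu+d)$. If
$\ell\goes{g,a,R}\ell'$ and $\nu$ satisfies $g$, the \emph{action} $a$ leads to
$(\ell',\nu[R])$, where $\nu[R]$ is $\nu$ with the clocks of $R$ set to zero.
Both kinds of step require the invariants to hold at their two ends. Initially
all clocks are zero. The language $L_\gamma(A)$ consists of the timed words
labelling runs from the initial configuration to a final location.

\begin{definition}[Timed Bisimilarity]
A \emph{bisimulation} is a symmetric relation on configurations such that
related configurations agree on being final, and every delay or action of one
is matched by the same delay or action of the other, with related results. The
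largest bisimulation is denoted by $\sim$. We write $\Eq(A,B)$ for the set of
valuations under which the initial configurations of $A$ and $B$ are bisimilar.
\end{definition}

The two automata have their own clocks and may share parameters.

\begin{problem}[Universal Bisimilarity]
Given PTA $A$ and $B$, does $\Eq(A,B)$ contain every valuation?
\end{problem}

\begin{problem}[Existential Bisimilarity]
Given PTA $A$ and $B$, does $\Eq(A,B)$ contain some valuation?
\end{problem}

A set of valuations is \emph{effectively semilinear} if a Presburger formula
defining it can be computed. For an example, let $A$ and $B$ be
\[
\ell_0\goes{x=p,\ \mathit{req},\ \{x\}}\ell_1\goes{x=p,\ \mathit{ack},\ \emptyset}\ell_2
\qquad\text{and}\qquad
\ell_0'\goes{x=p,\ \mathit{req},\ \emptyset}\ell_1'\goes{x=q,\ \mathit{ack},\ \emptyset}\ell_2' .
\]
They are bisimilar exactly when $q=2p$. After $\mathit{req}$, a configuration with
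clock value $0$ is then bisimilar to one with clock value $p$. Such coincidences
are what the main proof has to control.

Reachability is a special case. Given a PTA without invariants, rename all
actions to $a$ and add an unguarded $a$-loop to each location. The result is
bisimilar to a single nonfinal location with an $a$-loop exactly when no final
location is reachable. This gives the cited entries of Table~\ref{tbl:results}.

We end with a simplification. Conjoin to each guard the invariant of its source
and that of its target, the latter with reset clocks replaced by $0$. This may
create constraints $0\bowtie p$, which we allow. Give each location a loop with a
fresh action $\mathit{ok}$, and each final location a loop with a fresh action
$\mathit{fin}$, both guarded by the invariant. Then drop all invariants and make
all locations nonfinal. A configuration that violates its old invariant can
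never perform an action, while all others can perform $\mathit{ok}$. So
bisimilarity of the legal configurations is unchanged. (An illegal initial
configuration is understood through this translation.) Hence, when deciding
bisimilarity, we assume that all delays are possible and no location is final.

\section{Undecidability for Two Parametric Clocks}\label{sec:lower}

Both lower bounds of this paper use one gadget. A \emph{branching automaton} is
like a PTA without actions and invariants, except that it has a \emph{target}
location and its transitions have two branches:
$\tau=(\ell,g,R_1,\ell_1,R_2,\ell_2)$. An ordinary transition is one with two equal
branches. Under a valuation, the \emph{successful} configurations form the least
set such that $(\ell,\nu)$ is successful whenever
\begin{itemize}
\item $\ell$ is the target, or
\item for some delay $d$ and some transition $\tau$ as above, $\nu+d$ satisfies
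$g$ and both configurations $(\ell_i,(\nu+d)[R_i])$ are successful.
\end{itemize}

\begin{lemma}\label{lem:forcing}
From a branching automaton one can construct in polynomial time PTA $A$ and $B$,
each with the same parametric clocks and one more nonparametric clock, such that
$\gamma\notin\Eq(A,B)$ iff the initial configuration is successful under $\gamma$.
\end{lemma}
\begin{proof}
Take a new clock $w$, locations $\ell^0,\ell^1$ for each location $\ell$, and
locations $\tau^{b_1b_2}$ with $b_1,b_2\in\{0,1\}$ for each transition $\tau$. Using
$\tau$, $1$ and $2$ as actions, add
\[
\ell^b\goes{g,\ \tau,\ \{w\}}\tau^{b_1b_2}\quad\text{if } b\equiv b_1+b_2 \!\!\pmod 2,
\qquad
\tau^{b_1b_2}\goes{w=0,\ i,\ R_i}\ell_i^{b_i}\quad (i=1,2).
\]
Give copy $0$ of the target a loop with a fresh action. The automata $A$ and $B$
start in the two copies of the initial location. We claim that
$(\ell^0,\nu)\not\sim(\ell^1,\nu)$ iff $(\ell,\nu)$ is successful.

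For a successful configuration we use induction. The case of the target is
clear. Otherwise delay by $d$ and move from $\ell^0$ to $\tau^{00}$. The answer is
$\tau^{10}$ or $\tau^{01}$. The action $i$ at which the two bits differ leads to the
two copies of the successful configuration of branch $i$.

An unsuccessful configuration is not at the target and remains unsuccessful
under delays. Suppose that one of its copies moves to $\tau^{b_1b_2}$. Some branch
$i$ is unsuccessful, and the other copy answers with the location in which $b_i$
is flipped. Now action $i$ leads to two copies of an unsuccessful configuration,
the other action leads to identical configurations, and a positive delay
disables all actions on both sides for ever. These answers define a
bisimulation. \qed
\end{proof}

A \emph{unary conjunctive grammar} in binary normal form has rules $X\to 1$ and
$X\to (Y_1+Z_1)\cap\dots\cap(Y_r+Z_r)$. It assigns to its variables the least sets
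$L(X)$ of positive integers such that $1\in L(X)$ for each rule of the first kind
and $\bigcap_i (L(Y_i)+L(Z_i))\subseteq L(X)$ for each rule of the second kind.
Emptiness of $L(X_0)$, for a given grammar and variable $X_0$, is
undecidable~\cite{JO10}; the normal form is due to Okhotin~\cite{Okhotin01}.

\begin{theorem}\label{thm:undec}
Universal bisimilarity is undecidable for PTA with one shared integer parameter,
each having two parametric clocks and one nonparametric clock.
\end{theorem}
\begin{proof}
We build a branching automaton with clocks $x,y$ and parameter $p$. The clock
values $(x,y)=(p-n,0)$ represent the real number $n\in[0,p]$. There is a location
for each variable and each sum. The choice of a rule and the branching over its
conjuncts are made by transitions with guard $y=0$, through auxiliary locations.
A rule $X\to1$ becomes a transition to the target with guard $x=p\wedge y=1$,
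which can be taken iff $n=1$.

The location of $Y+Z$ has a single transition, with guard $x\le p$. It can be
taken after any delay $t\le n$, at clock values $(p-n+t,t)$. Its first branch
resets $y$ and enters $Z$, representing $n-t$. Its second branch resets $x$ and
enters a location whose only transition has guard $y=p$, resets $y$ and enters
$Y$. The clock values are then $(p-t,0)$, representing $t$.

Induction on derivations in one direction, and on success in the other, shows
that the configuration representing $n$ at $X$ is successful iff $n\in L(X)$. The
initial clock values represent $p$. Starting in $X_0$ and applying
Lemma~\ref{lem:forcing}, we get $\Eq(A,B)=\N\setminus L(X_0)$. \qed
\end{proof}

\section{Decidability for One Parametric Clock}\label{sec:main}

Let $A$ and $B$ have at most one parametric clock each, and $m$ parameters in
total. We work in their disjoint union, in which both parametric clocks are
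named $x$. A nonparametric copy of $x$ takes over its comparisons with constants.
The word \emph{exponential} means bounded by $2^{q(|A|+|B|)}$ for a fixed
polynomial $q$. Such bounds never depend on the valuation. Until
Lemma~\ref{lem:arith} we fix a valuation~$\gamma$.

\paragraph{Levels and Frozen Clocks.}
A \emph{band} is a maximal nonempty interval of $\N$ containing no value
$\gamma(p)$. There are at most $m+1$ bands. A \emph{level} is a natural number or
a band. For a band $\beta$ we put $\beta+j=\beta$ for all $j\in\N$, and we let $\beta$
compare with $\gamma(p)$ as its elements do. The \emph{type} of a level is the
list of its comparisons with the values $\gamma(p)$. The band containing a
number $X$, if there is one, is denoted by $\overline X$.

A \emph{local state} $\sigma=(\ell,\mu,\varphi)$ consists of a location, values $\mu$
of the nonparametric clocks, and a \emph{phase} $\varphi\in(0,1]$. A \emph{state}
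$(\sigma,U)$ adds a level $U$. States evolve like configurations, with the
following rules for $x$.
\begin{itemize}
\item A delay $d$ changes the phase to $\varphi+d-j$ and the level to $U+j$, where
$j=\lceil\varphi+d\rceil-1$.
\item If $U\ne\gamma(p)$, then $x$ compares with $p$ as $U$ does with $\gamma(p)$.
If $U=\gamma(p)$, then $x$ compares with $p$ as $\varphi$ does with $1$.
\item A reset of $x$ sets the level to $0$ and the phase to $1$.
\end{itemize}
Since parameters are integers, the equation $x=U-1+\varphi$ embeds the original
transition system into this one. The state $(\sigma,\overline X)$ is the
\emph{frozen copy} of $(\sigma,X)$. Its parametric comparisons do not change until
$x$ is reset.

\paragraph{Agreement.}
Let $(\approx_h)_{h\in\mathbb R}$ be the largest family of symmetric relations on
states such that, whenever $h>0$ and $u\approx_h v$,
\begin{itemize}
\item each action of $u$ is matched by $v$, with results related by $\approx_h$, and
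\item $u+d\approx_{h-d}v+d$ for every $d\in\R$.
\end{itemize}
Thus $\approx_h$ is bisimilarity before time $h$, and it is universal for $h\le0$.
Each $\approx_h$ is an equivalence, and these relations shrink as $h$ grows. The
\emph{agreement} of two states is
\[ e(u,v)=\sup\{n\in\N : u\approx_n v\}\in\Ninf . \]
A \emph{unit step} is a run of duration $1$ whose actions all occur before
time~$1$. We use three facts.
\begin{enumerate}
\item[(E1)] $e(u,v)=\infty$ iff $u\sim v$.
\item[(E2)] $e(u,w)\ge\min\{e(u,v),e(v,w)\}$, with equality if $e(u,v)\ne e(v,w)$.
\item[(E3)] If $e(u,v)\ge j$ and $u$ reaches $u'$ in $j$ unit steps, then $v$
reaches in $j$ unit steps some $v'$ with $e(u',v')\ge e(u,v)-j$.
\end{enumerate}
For (E1), an action has only finitely many answers, so one of them works for all
$h$. Hence $\bigcap_h\approx_h$ is a bisimulation. The inequality in (E2) is
transitivity, and the equality follows by applying it to the other sides of the
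triangle. For (E3), match the run step by step.

\paragraph{Regions.}
We use the regions of~\cite{AD94}, treating phases as clocks and taking the
maximal constant to be at least $2$. Let $[\sigma]$ be the region of a local state,
including its location, and let $K$ be the number of these regions. Let
$[\sigma,\sigma']$ be the region of a pair, formed with the clocks of both local
states, and let $\Omega$ be the set of these \emph{pair regions}. Both $K$ and
$|\Omega|$ are exponential. For $\rho=[\sigma]$ and $\omega=[\sigma,\sigma']$ we write
$\rho^{=}=\omega^{=}=[\sigma,\sigma]$. For a vector $a\in\Ninf^\Omega$, let
$[a\ge n]=\{\omega : a(\omega)\ge n\}$.

\begin{lemma}\label{lem:unit}
The agreement of $(\sigma,U)$ and $(\sigma',V)$ depends only on $U$, $V$ and
$[\sigma,\sigma']$, and so defines a vector $e(U,V)\in\Ninf^\Omega$. These vectors
satisfy
\begin{equation}\label{eq:rec}
e(U,V)=\Phi_{U,V}\bigl(e(U+1,V+1),\ e(U+1,1),\ e(V+1,1),\ e(1,1)\bigr),
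\end{equation}
where the operator $\Phi_{U,V}$ is given, for $n\ge1$, by
\begin{equation}\label{eq:thr}
[\Phi_{U,V}(a_1,\dots,a_4)\ge n]=H_{U,V}\bigl([a_1\ge n-1],\dots,[a_4\ge n-1]\bigr).
\end{equation}
The map $H_{U,V}$ is monotone. It depends on $\gamma,U,V$ only through the types of
$U$, $V$ and $0$, and can be evaluated in exponential time.
\end{lemma}
\begin{proof}
We show by induction on $n$ that $\approx_n$, at any two levels, is a union of pair
regions. This is clear for $n=0$. For $n\ge1$, splitting delays at time $1$ shows
that $u\approx_n v$ iff Defender wins the following game. Before time $1$, Attacker
repeatedly either lets time pass, at most until time $1$, or performs an action
on one side, which Defender must match on the other. If time $1$ is reached, the
current pair must be in $\approx_{n-1}$. Defender wins infinite plays.

In this game, postpone the increase of the levels until time $1$. Each phase is
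then a clock with values in $(0,2]$, which a reset of $x$ sets to $1$. Each level
keeps its initial value until a reset makes it $0$. Before time $1$ the phases are
below $2$, so the rule for comparing $x$ with $p$ remains correct. The game is
therefore played on a product of two nonparametric timed automata determined by
the three types, with a clock for the elapsed time and a bit for each side that
records whether $x$ was reset.

At time $1$ both phases lie in $(1,2]$. So the left level becomes $U+1$ or $1$, and
the right level becomes $V+1$ or $1$, according to the bits. The final condition
is thus given by four sets of pair regions. Region equivalence is a
time-abstract bisimulation of the product. Hence, as in~\cite{Cerans92}, the game
is a finite safety game on regions. Let $H_{U,V}$ map the four sets to the set of
pair regions winning at time $0$, reading the third set with its sides
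exchanged. \qed
\end{proof}

Say that two vectors, or two families of vectors, are \emph{equal up to $n$} if
they coincide after each entry $a$ is replaced by $\min\{a,n\}$. By
\eqref{eq:thr}, if the arguments of $\Phi_{U,V}$ are equal up to $n$, its values are
equal up to $n+1$.

The first argument in \eqref{eq:rec} stays on one diagonal of the plane of
levels. The next two start new diagonals, and their number is not bounded
independently of $\gamma$. We shall eliminate all but exponentially many of them.

\paragraph{Tracks.}
For a region $\rho$ and a number $X$ in a band, let
\[ \delta(\rho,X)=e(X,\overline X)(\rho^{=}) \]
be the agreement of a state with its frozen copy. For a band $\beta$, let
$G_\beta$ be the graph on regions with an edge $[\sigma]\to[\sigma']$ whenever a unit
step leads from $(\sigma,\beta)$ to $(\sigma',\beta)$. Such a step does not reset $x$.
By region equivalence, every edge can be realised from every local state in its
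source. If $X,X+1\in\beta$, the unit steps from $(\sigma,X)$ that do not reset $x$ are
the same as those from $(\sigma,\beta)$, and they end at level $X+1$.

Let Defender copy Attacker's transitions in the game between $(\sigma,X)$ and
$(\sigma,\beta)$. If $x$ is reset, the two states become identical. Otherwise the
game ends at a state of level $X+1$ and its frozen copy. Therefore
\begin{equation}\label{eq:contract}
\delta(\rho,X)\ \ge\ 1+\min_{\rho\to\rho'\text{ in }G_\beta}\delta(\rho',X+1)
\qquad\text{if } X,X+1\in\beta .
\end{equation}
In particular, $\delta$ is infinite throughout the unbounded band.

A \emph{track} of $\beta$ is a triple $C=(\rho,\lambda,i)$, where $0\le i<\lambda\le K$ and
$\rho$ lies on a closed walk of length $\lambda$ in $G_\beta$. A band has at most $K^3$
tracks. For $X\in\beta$, let $C_X$ be the set of endpoints of walks from $\rho$ whose
length is congruent to $X-i$ modulo $\lambda$, and put
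\[ \delta_C(X)=\min_{\rho'\in C_X}\delta(\rho',X). \]
Every successor of a region in $C_X$ lies in $C_{X+1}$, so \eqref{eq:contract} gives
\begin{equation}\label{eq:mono}
\delta_C(X)\ \ge\ 1+\delta_C(X+1)\qquad\text{if } X,X+1\in\beta .
\end{equation}
Thus $\delta_C$ passes any finite value at most once. Put $k=K^2+K$. The
\emph{critical values} of $\beta$ are the finite entries of the vectors
$e(\beta,1),\dots,e(\beta,k+1)$. There are at most $(k+1)|\Omega|$ of them.

\paragraph{Marks.}
A \emph{set of marks} is a finite set $T\subseteq\N$ containing $0$, $k+1$, and all
nonnegative numbers among $\gamma(p)-1$, $\gamma(p)$, $\gamma(p)+1$, for every
parameter $p$. The set $S$ of \emph{special levels} consists of all bands and all
$X\in\N$ such that one of $X,\dots,X+k$ is a mark. In particular, $0,\dots,k+1$ are
special. A \emph{gap} is a pair of consecutive marks $Y,Y'$ with $Y+1<Y'$. The
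whole interval $[Y,Y']$ of a gap lies in one band.

A \emph{crossing} consists of a gap $Y,Y'$ in a band $\beta$, a track $C$ of $\beta$ and
a critical value $\theta$ of $\beta$ such that
\[ \delta_C(Y')<\theta<\delta_C(Y). \]
The following lemma is the core of the proof.

\begin{lemma}\label{lem:key}
Let $T$ be a set of marks, let $u=(\sigma,X)$ with $X\in\N\setminus S$, and let $v$ be a
state of level $1$. Then either
\begin{equation}\label{eq:short}
e(u,v)=\min\bigl\{\delta([\sigma],X),\ e((\sigma,\overline X),v)\bigr\},
\end{equation}
or there is a crossing whose critical value $\theta$ satisfies
\[ \theta\ \le\ \delta([\sigma],X)\ =\ e((\sigma,\overline X),v)\ <\ e(u,v). \]
\end{lemma}
\begin{proof}
Write $\beta=\overline X$ and $D=\delta([\sigma],X)$. If $e(u,v)\le D$, then (E2) gives
$e((\sigma,\beta),v)\ge e(u,v)$. So the right side of \eqref{eq:short} is at least
the left side, and (E2) gives the opposite inequality.

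Assume now that $e(u,v)>D$. Then $D$ is finite and $e((\sigma,\beta),v)=D$ by (E2).
The band $\beta$ is therefore bounded. Since $X$ is not special, there is a gap
$Y,Y'$ in $\beta$ with $Y<X$ and $X+k<Y'$.

By \eqref{eq:contract} there is a walk $[\sigma]=\rho_0,\rho_1,\dots,\rho_K$ in $G_\beta$ with
$\delta(\rho_j,X+j)\le D-j$ for all $j$. Some region repeats, say
$\rho_j=\rho_{j+\lambda}$ with $0\le j<j+\lambda\le K$. Consider the track
$C=(\rho_j,\lambda,(X+j)\bmod\lambda)$ and put $\theta=\delta_C(X+k)$. As
$\rho_j\in C_{X+j}$, inequality \eqref{eq:mono} yields
\[ \theta\le D-k \qquad\text{and}\qquad \delta_C(Y')<\theta<\delta_C(Y). \]
It remains to prove that $\theta$ is critical.

Choose $\rho'\in C_{X+k}$ with $\delta(\rho',X+k)=\theta$. There is a walk from $\rho_j$
to $\rho'$ of length congruent to $k-j$ modulo $\lambda$. A shortest such walk never
visits a region twice at the same length modulo $\lambda$, so its length is below
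$K\lambda\le k-j$. Prefixing copies of the closed walk at $\rho_j$ makes its length
exactly $k-j$. Hence there is a walk of length $k$ from $[\sigma]$ to $\rho'$, and $u$
reaches in $k$ unit steps a state $u'=(\sigma',X+k)$ with $[\sigma']=\rho'$.

We have $e(u,v)>D\ge\theta+k$. By (E3), $v$ reaches in $k$ unit steps a state $v'$
with $e(u',v')>\theta$. Since $e(u',(\sigma',\beta))=\theta$, (E2) gives
$e((\sigma',\beta),v')=\theta$. As $v$ has level $1$, the level of $v'$ is one of
$1,\dots,k+1$. So $\theta$ is critical. \qed
\end{proof}

\paragraph{Certificates.}
Let $T$ be a set of marks. A \emph{table} $f$ assigns a vector
$f(U,V)\in\Ninf^\Omega$ to each pair of special levels. The definition of a crossing
uses $e$ only at pairs of special levels. Replacing $e$ by $f$ in it defines the
\emph{crossings of $f$}.

Given $f$, consider the following equations for vectors $\hat e(U,V)$, where $U$ and
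$V$ range over all levels:
\begin{align}
\hat e(U,V)&=\Phi_{U,V}\bigl(\hat e(U+1,V+1),\ r(U+1),\ r(V+1),\ r(1)\bigr),\label{eq:hat}\\
r(U)(\omega)&=
\begin{cases}
f(U,1)(\omega) & \text{if } U\in S,\\
\min\{\hat e(U,\overline U)(\omega^{=}),\ f(\overline U,1)(\omega)\} & \text{otherwise.}
\end{cases}\label{eq:r}
\end{align}
The values of $\hat e$ up to $n$ determine the right side of \eqref{eq:hat} up to
$n+1$. So the equations have exactly one solution. We call $(T,f)$ a
\emph{certificate} for $\gamma$ if $f$ has no crossing and $\hat e(U,V)=f(U,V)$ for all
special $U,V$. Define the exponential number
\[ J=4+3m+2(m+1)K^3(k+1)|\Omega| . \]

\begin{lemma}\label{lem:cert}
Every valuation has a certificate with at most $J$ marks, two of which may be
prescribed arbitrarily. In every certificate, $f(U,V)=e(U,V)$ for all special
levels $U,V$.
\end{lemma}
\begin{proof}
\emph{Existence.} Start with the mandatory marks and the two prescribed ones. For
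each band $\beta$, track $C$ and critical value $\theta$ of $\beta$, let $Z$ be the least
element of $\beta$ with $\delta_C(Z)\le\theta$, if there is one. Mark $Z$, and mark
$Z-1$ if $Z>0$. This gives at most $J$ marks. Let $f$ be the restriction of $e$.

Suppose that $Y,Y',C,\theta$ form a crossing. By \eqref{eq:mono}, the corresponding
$Z$ satisfies $Y<Z\le Y'$. Since $Z-1$ and $Z$ are marks, $Y'=Y+1$, which is not a
gap. So there is no crossing, and Lemma~\ref{lem:key} gives \eqref{eq:short} at all
nonspecial levels. By \eqref{eq:rec}, $e$ then solves \eqref{eq:hat} and
\eqref{eq:r}. Hence $\hat e=e$ and $(T,f)$ is a certificate.

\emph{Correctness.} Let $(T,f)$ be any certificate. We prove by induction on $n$ that
$\hat e$ and $e$ are equal up to $n$. This is trivial for $n=0$. Assume it for $n$.
Then $f$ and $e$ are also equal up to $n$ on special levels. By \eqref{eq:rec} and
\eqref{eq:hat}, it suffices to show that $r(U)$ and $e(U,1)$ are equal up to $n$ for
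every $U$. For special $U$ this is immediate.

Let $X$ be nonspecial, $\omega=[\sigma,\sigma']$, $u=(\sigma,X)$ and $v=(\sigma',1)$. Up to
$n$, the entry $r(X)(\omega)$ equals the right side of \eqref{eq:short}. So we are done
in the first case of Lemma~\ref{lem:key}. In the second case, if
$\delta([\sigma],X)\ge n$, both sides of \eqref{eq:short} are at least $n$, and we are
done again. Otherwise $e$ has a crossing with critical value $\theta<n$. Passing to
a table that is equal up to $n$ changes neither the entry $\theta$ nor the
inequalities $\delta_C(Y')<\theta<\delta_C(Y)$. So $f$ has a crossing, a
contradiction. \qed
\end{proof}

A certificate thus proves non-bisimilarity as well as bisimilarity. Moreover,
equations \eqref{eq:hat} and \eqref{eq:r} no longer start new diagonals. This
allows us to treat the valuation as an unknown.

\begin{lemma}\label{lem:arith}
There is a nondeterministic exponential-space procedure with the following
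properties. Each branch terminates, and either rejects or outputs a system of
linear constraints over $\N$ of exponential size. The unknowns of the system
include the parameters, the marks and the finite entries of a table, whose
remaining entries are declared infinite. Taken together, the solutions describe
exactly the triples $(\gamma,T,f)$ such that $(T,f)$ is a certificate for $\gamma$ with
at most $J$ marks.
\end{lemma}

The proof is in Appendix~\ref{app:arith}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ and $B$ be continuous-time PTA with integer parameters and at most one
parametric clock each. Then $\Eq(A,B)$ is effectively semilinear. Universal and
existential bisimilarity for such automata are EXPSPACE-complete. Hardness holds
already for one parameter and two nonparametric clocks in each automaton.
\end{theorem}
\begin{proof}
The initial configurations have level $0$. Let $\omega_0$ be their pair region. By
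(E1) and Lemma~\ref{lem:cert}, $\gamma\in\Eq(A,B)$ iff $\gamma$ has a certificate with
at most $J$ marks in which $f(0,0)(\omega_0)$ is infinite. Likewise,
$\gamma\notin\Eq(A,B)$ iff it has one in which this entry is finite. By
Lemma~\ref{lem:arith}, both sets are computable finite unions of projections of
linear systems. Solvability of a linear system over $\N$ is in NP. Hence
nonemptiness of either set is decidable in nondeterministic exponential space,
and so in EXPSPACE by Savitch's theorem.

For hardness we use countdown games. Such a game has states owned by Eve or
Adam, a state $q_{\mathit{win}}$, and rules $(q,d,q')$ with $d\ge1$ in binary. The
owner of $q$ may use the rule to move from $(q,n)$ to $(q',n-d)$ if $n\ge d$. Let
$W_q(n)$ say that Eve can force the play from $(q,n)$ to $(q_{\mathit{win}},0)$.
Deciding whether $W_{q_0}(n)$ holds for some $n\in\N$ is
EXPSPACE-complete~\cite[Theorem~1]{JOS23}.

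The predicate $W_q(n)$ holds iff $q=q_{\mathit{win}}$ and $n<1$, or $q$ is Eve's and
some available move wins, or $q$ is Adam's, some move is available and all
available moves win. This is a positive Boolean combination of atoms
\[ n<d,\qquad n\ge d,\qquad n\ge d\wedge W_{q'}(n-d). \]
As $d\ge1$, the recursion is well founded. The predicates $\neg W_q$ satisfy a
recursion of the same form, since the negation of the third atom is
$n<d\vee(n\ge d\wedge\neg W_{q'}(n-d))$.

Either recursion is evaluated by a branching automaton with a location for each
subformula, entered with $x=p-n$ and $y=0$. Connectives are transitions with
guard $y=0$. The first atom leads to the target under the guard
$x=p\wedge y<d$, and the second under $y=d\wedge x\le p$. The third uses the latter
guard, resets $y$ and enters the formula of $q'$. Initially $n=p$, and only $x$ is
parametric. Lemma~\ref{lem:forcing} gives $\Eq(A,B)=\{p:\neg W_{q_0}(p)\}$ for the
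first recursion and $\Eq(A,B)=\{p:W_{q_0}(p)\}$ for the second. So both problems
are EXPSPACE-hard. \qed
\end{proof}

The upper bound relies on comparing the automata by an equivalence, through
(E2). The next corollary shows that this matters. Call a PTA
\emph{deterministic} if it has no invariants and, under every valuation, no
configuration enables two transitions with the same action.

\begin{corollary}
For deterministic PTA with at most one parametric clock each, the set of integer
valuations with $L_\gamma(A)=L_\gamma(B)$ is effectively semilinear. Whether
$L_\gamma(A)\subseteq L_\gamma(B)$ holds for all integer valuations is undecidable, even
if each automaton has one clock and one parameter of its own.
\end{corollary}
\begin{proof}
Complete both automata with a nonfinal sink. Complete deterministic automata
accept the same language iff they are bisimilar, so Theorem~\ref{thm:main}
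applies.

By~\cite[Theorem~1 and Sect.~2.2]{TW26}, reachability under some integer
valuation is undecidable in continuous time for PTA with two clocks $x,y$, each
with its own parameter, in which every transition tests one clock for equality
and resets only that clock. Give all transitions distinct actions. Obtain $A$ by
erasing $y$. Obtain $B$ by erasing $x$, exchanging final and nonfinal locations, and
sending each violated test of $y$ to a final sink that loops on all actions. The
words of $L_\gamma(A)\setminus L_\gamma(B)$ are exactly the accepting runs of the given
automaton. \qed
\end{proof}

\section{Decidability for Two Parametric Clocks against One}\label{sec:mixed}

Now let $A$ have two parametric clocks, let $B$ have one, and let $p$ be the only
parameter. (Unused clocks may be added to reach these numbers.) We identify $p$
with its value. The case $p=0$ is decidable by~\cite{Cerans92}, so assume $p\ge1$.

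Each parametric clock gets a phase and a level. Only natural levels are used in
this section. Let $X_1,X_2$ be the levels in $A$ and $X_3$ the level in $B$. Changing
one level above $p$ to another level above $p$ preserves the bisimilarity class of
a state. We first bound the time for which the automata need to be compared.

\begin{lemma}\label{lem:horizon}
One can compute $c$ such that, for all $p\ge1$ and $n=(c+1)p$, we have
$p\in\Eq(A,B)$ iff
\begin{enumerate}
\item[(a)] the two initial configurations are related by $\approx_n$, and
\item[(b)] every state of $A$ reachable from the initial one by unit steps is
related by $\approx_n$ to some state of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Section~\ref{sec:main} to $B$ alone. Since two marks may be prescribed,
Lemmas~\ref{lem:cert} and~\ref{lem:arith} give a Presburger formula for the relation
$e(U,V)(\omega)=h$ between natural numbers $p,U,V,h$. For each $p$ only the levels up
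to $p+1$ matter, so there are finitely many agreements. The largest finite one
(or $0$ if there is none) is a Presburger-definable function of $p$, and is
therefore linearly bounded. Testing $c=1,2,\dots$ in Presburger arithmetic, we find
$c$ such that it is below $cp$ for all $p\ge1$. Then $\approx_{cp}$ coincides with $\sim$
on the states of $B$.

Conditions (a) and (b) are clearly necessary. Suppose they hold. Relate a state
$u$ of $A$ to a state $v$ of $B$ if $u$ is reachable by a run of some duration $d$ and
$u\approx_{n-\fr(d)}v$, where $\fr(d)$ is the fractional part. By (a) the initial
configurations are related. Actions can be matched within the relation, and
delays that stop before the next integer time preserve it. When a delay reaches
that time, the resulting state $u$ is reachable by unit steps and
$u\approx_{n-1}v$. By (b), $u\approx_n v'$ for some state $v'$ of $B$. Then
$v\approx_{cp}v'$, hence $v\sim v'$, and so $u\approx_n v$. Splitting longer delays at
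integer times shows that the symmetric closure of the relation is a
bisimulation. \qed
\end{proof}

For $M\ge1$, the \emph{$M$-profile} of a tuple of natural numbers records their
residues modulo $M$, and all differences among these numbers and $0$, truncated to
$[-M,M]$. A function or relation is \emph{simple} if, for some $M$, it depends only
on the $M$-profile of its arguments. Simple relations are the Boolean combinations
of difference constraints and congruences. They are effectively closed under
quantification, by the usual elimination of a variable between its lower and
upper bounds.

Let $\vec X=(X_1,X_2,X_3)$, and let $E_n(p,\vec X)$ be the set of pair regions on
which $\approx_n$ holds at these levels. The proof of Lemma~\ref{lem:unit}, with one
reset bit for each parametric clock, shows that this is well defined. It also
shows that, for $n\ge1$, the set $E_n(p,\vec X)$ is obtained from the eight sets
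$E_{n-1}(p,\vec X')$ with $X_i'\in\{X_i+1,1\}$ by a computable map that depends only
on the signs of the numbers $X_i-p$.

\begin{lemma}\label{lem:simple}
For each $j\in\N$, the function $(p,\vec X)\mapsto E_{jp}(p,\vec X)$ is simple, and a
description of it can be computed.
\end{lemma}
\begin{proof}
For $j=0$ the function is constant. Assume that the function for $j$ depends only
on the $M$-profile. To obtain $E_{(j+1)p}$, unfold the recurrence for $p$ rounds.
After $t$ rounds, let $Y_i$ be the current level of clock $i$ if it has been reset,
and $t+\min\{X_i,1\}$ otherwise. A finite \emph{monitor} stores the set of clocks
reset so far and the $M$-profile of $(t,Y_1,Y_2,Y_3)$. In each round $t$ is
incremented and each $Y_i$ is incremented or set to $1$. So the monitor can be
updated from the resets alone.

At $t=p$, each $Y_i$ equals the actual level, or both exceed $p$. Hence the monitor
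determines the required set $E_{jp}$. In a round $t<p$, a clock that has been reset
has level at most $t<p$, and any other clock has level $X_i+t$. So the map applied
in this round depends only on the monitor and on how $t$ compares with the
numbers $p-X_i$.

Evaluate the unfolding backwards, keeping a set of pair regions for each state
of the monitor. These assignments form a finite set. The evaluation is a
composition of at most seven powers of computable maps on this set, selected by
the order of $0$, $p$ and the $p-X_i$. Up to additive constants, each exponent is a
difference of two of $0,p,X_1,X_2,X_3$. The powers of a map on a finite set are
effectively ultimately periodic, so the result is simple. \qed
\end{proof}

\begin{theorem}\label{thm:mixed}
Universal bisimilarity is decidable for continuous-time PTA with a single integer
parameter, if one automaton has at most two parametric clocks and the other has
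at most one.
\end{theorem}
\begin{proof}
We decide whether (a) or (b) of Lemma~\ref{lem:horizon} fails for some $p\ge1$. By
Lemma~\ref{lem:simple}, (a) is a simple condition on $p$. Call a state of $A$
\emph{bad} if it is related by $\approx_n$ to no state of $B$. A local state in a
region $\rho$ can be extended to a pair in any pair region whose left projection
is $\rho$. So a state with region $\rho$ and levels $X_1,X_2$ is bad iff no set
$E_n(p,X_1,X_2,X_3)$ contains such a pair region. For each $\rho$ this is a simple
condition on $(p,X_1,X_2)$, say for the modulus $M$.

We construct a discrete-time PTA that searches for a bad state. Its two
parametric clocks hold $X_1$ and $X_2$, its location holds the region, and a
nonparametric clock enforces delays of length $0$ or $1$. The possible unit steps
between regions, with their resets, depend only on the signs of $X_1-p$ and
$X_2-p$. The automaton tests these signs, chooses a step, performs its resets and
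waits one time unit.

It can also determine the $M$-profile of $(p,X_1,X_2)$ at a moment of its choice.
The profile of $(X_1,X_2)$ is maintained in the location. The profile of $p$ is
found by counting to $p$ before the simulation starts, which also checks $p\ge1$.
If $X_i\ge p$, the truncated value of $X_i-p$ has been counted since the clock
reached $p$. If $X_i<p$, it is found by ending the simulation and waiting for up to
$M$ further units without resets.

Thus (b) fails for some $p\ge1$ iff a final location is reachable, under some
valuation, in a discrete-time PTA with two parametric clocks and one parameter.
This is decidable, with any number of nonparametric clocks~\cite{BO17,GH21}. \qed
\end{proof}

\section{Conclusion}

For continuous-time automata with integer parameters and one parametric clock
each, all valuations that make two automata timed bisimilar can be synthesised
as a Presburger formula. Consequently one can also decide any linear-arithmetic
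question about them, for example whether every valuation of a specification is
matched by some valuation of an implementation. For universal bisimilarity,
Table~\ref{tbl:results} settles decidability for all numbers of parametric clocks
and parameters.

The classification concerns the universal problem only. We have not settled
existential bisimilarity for two parametric clocks against at most one, nor the
complexity of the problem in Theorem~\ref{thm:mixed}. Weak bisimilarity is another
natural next question, since it would allow an implementation to reset its
parametric clock silently.

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:arith}}\label{app:arith}

To \emph{guess the order} of some linear expressions means to guess a weak order
on them and output the corresponding equations and strict inequalities.

\paragraph{The Shape of the Certificate.}
Guess the number $s\le J$ of marks. Introduce unknowns for the values $\gamma(p)$ and
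for the marks $Y_1<\dots<Y_s$. Guess the order of
\[ 0,\quad k+1,\quad \gamma(p)-1,\quad \gamma(p),\quad \gamma(p)+1,\quad Y_i-j\quad(0\le j\le k), \]
and reject if a mandatory mark is missing. The least element of every band is a
mark. So this order determines the list of bands, the list of special levels,
their types, and the gaps.

Guess which entries of $f$ are infinite, introduce unknowns for the others, and
guess their order. Guess the residue of each mark modulo each $\lambda\le K$, and
express it by an equation with a fresh unknown. The graphs $G_\beta$ depend only on
the types of $\beta$ and $0$. Hence the guesses determine the tracks, the sets $C_Y$
at marks $Y$, and whether $f$ has a crossing. Reject if it has one. It remains to
express that $\hat e=f$ on special levels.

\paragraph{Threshold Tests.}
Let $U,V$ be special, let $\omega\in\Omega$, and let $n$ be a linear expression with a
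nonnegative value. We show how to express either outcome of the test
$\hat e(U,V)(\omega)\ge n$. For $0\le t\le n$, let $b_t$ be the Boolean vector listing
the sets
\[ [\hat e(U',V')\ge n-t], \]
where each of $U'$ and $V'$ runs through the list consisting of $U+t$, $V+t$ and all
bands. It has at most $\Delta=(m+3)^2|\Omega|$ bits. All bits of $b_n$ are true, and
the outcome of the test is a bit of $b_0$.

For $t<n$, equations \eqref{eq:thr}, \eqref{eq:hat} and \eqref{eq:r} give
$b_t=\Psi_t(b_{t+1})$ for a Boolean map $\Psi_t$. Indeed, the only vectors of $\hat e$
needed to evaluate $\hat e(U',V')$ are $\hat e(U'+1,V'+1)$ and, for nonspecial
$W\in\{U'+1,V'+1\}$, the vector $\hat e(W,\overline W)$. All of them are represented in
$b_{t+1}$, at the required threshold $n-t-1$. The map $\Psi_t$ is determined by
\begin{enumerate}
\item[(1)] the positions of the natural numbers among $U+t$, $U+t+1$, $V+t$,
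$V+t+1$ relative to the special natural levels, and
\item[(2)] the position of $n-t-1$ relative to the finite entries of $f$.
\end{enumerate}
Given these data, it can be evaluated in exponential time.

Both (1) and (2) are determined by the position of $t$ relative to exponentially
many linear expressions in the unknowns. Guess the order of these expressions
together with $0$ and $n$. This divides $\{0,\dots,n-1\}$ into exponentially many
singletons and possibly empty open intervals. On each piece, $\Psi_t$ is a known
map $\Psi$, and the number $L$ of its elements is a linear expression.

Process the pieces from $t=n$ downwards. If $b$ is the vector on entering a piece,
guess the vector $b'$ on leaving it. The set $\{L\in\N:\Psi^L(b)=b'\}$ is empty, a
singleton $\{L_0\}$, or a progression $L_0+P\N$, with $L_0,P\le2^\Delta$. Iterating
$\Psi$ with binary counters finds this description in exponential space. Reject in
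the first case. Otherwise output $L=L_0$, or $L=L_0+Pz$ with a fresh unknown $z$.
Finally, reject if $b_0$ does not show the required outcome. The resulting
constraints can be satisfied on some branch iff the test has that outcome.

\paragraph{Checking the Table.}
If $f(U,V)(\omega)$ is a finite entry $h$, require the test to succeed for $n=h$ and to
fail for $n=h+1$.

For infinite entries, let $h^*$ be the largest finite entry of $f$, or $0$ if there
is none, and put
\[ n^*=Y_s+h^*+2^\Delta+3 . \]
We claim that $\hat e(U,V)(\omega)=\infty$ iff the test succeeds for $n^*$. One direction
is clear. For the other, the data (1) are constant for $t>Y_s$, and the data (2)
are constant for $n^*-t-1>h^*$. So the computation of $b_0$ contains more than
$2^\Delta$ consecutive applications of one map, and within this stretch a vector
repeats, say after $P\ge1$ steps. Replacing $n^*$ by $n^*+jP$ inserts $jP$ further
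applications of that map and leaves the maps before and after the stretch
unchanged. Hence $b_0$ is unchanged. The test therefore succeeds for arbitrarily
large $n$, which proves the claim. For each infinite entry we require the test to
succeed for $n^*$.

There are exponentially many tests, each contributing exponentially many
constraints whose coefficients have exponentially many bits. All guesses range
over finite sets. The procedure therefore terminates and has the stated
properties. \qed

\end{document}
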